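# Sharp Parameter Conditions for the Subgradient Extragradient-Halpern Method for Bilevel Pseudomonotone Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the subgradient extragradient-Halpern method for a strongly monotone variational inequality over the solution set of a pseudomonotone one. The stepsizes $\lambda_k$ and relaxation parameters $\theta_k$ may tend to zero. The upper mapping is continuous with linear growth, and the lower mapping is $\nu$-Hölder and satisfies a weak closedness condition. We prove strong convergence when the Halpern weights $\alpha_k$ are not summable and $\theta_k\lambda_k^{2/(1-\nu)}\ll\alpha_k\ll\theta_k\lambda_k^2$. In the Lipschitz case, the usual bound on $\lambda_k$ replaces the first relation. For regular parameters, such as products of powers and logarithms, these conditions are also necessary for convergence on the whole class. For such parameters and monotone lower mappings, the exact upper threshold is $\theta_k\lambda_k$. For Lipschitz problems in finite dimensions, with the usual scaling, we characterize all parameter sequences that give convergence under summable errors.

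**Keywords** Bilevel pseudomonotone variational inequalities · Subgradient extragradient-Halpern method · Hölder continuity · Necessary and sufficient conditions

**Mathematics Subject Classification (2020)** 47J25 · 65K15 · 90C33

## 1 Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $F,G:H\to H$ are given. We assume that

$$S=\{y\in C:\langle G(y),v-y\rangle\ge0\ \ \forall v\in C\}$$

is nonempty, and we consider the bilevel problem

$$\text{Find }x^*\in S\text{ such that }\langle F(x^*),y-x^*\rangle\ge0\quad\forall y\in S.\tag{1}$$

Anh [1] solved (1) by joining the subgradient extragradient step of Censor et al. [5] to a step of Halpern type [9]:

$$\begin{cases}y^k=P_C(x^k-\lambda_kG(x^k)),\\ T_k=\{w\in H:\langle x^k-\lambda_kG(x^k)-y^k,w-y^k\rangle\le0\},\\ z^k=P_{T_k}(x^k-\lambda_kG(y^k)),\\ x^{k+1}=(1-\theta_k)x^k+\theta_kz^k-\alpha_kF(z^k),\end{cases}\tag{2}$$

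where $0<\alpha_k\le\theta_k\le1$. Our $\theta_k$ is $1-\eta_k$ in [1], and the factor $\mu$ used there is absorbed into $F$. The main theorem of [1] gives strong convergence under the following hypotheses. The mapping $F$ is $\beta$-strongly monotone and $L$-Lipschitz with $L^2<2\beta$. The mapping $G$ is pseudomonotone and $\gamma$-Lipschitz, and

$$\limsup_j\langle G(u^j),v-v^j\rangle\le\langle G(\bar u),v-\bar v\rangle\quad\text{whenever }u^j\rightharpoonup\bar u,\ v^j\rightharpoonup\bar v.\tag{3}$$

Finally, $\alpha_k\to0$, $\sum\alpha_k=\infty$, $\lim\theta_k>0$, and $\{\lambda_k\}$ lies in a compact subset of $(0,1/\gamma)$.

Later papers introduced self-adaptive stepsizes and inertia [14, 15], and treated uniformly continuous $G$ by linesearch [13]. For single-level problems, (3) is now commonly replaced by weak lower semicontinuity of $\|G(\cdot)\|$ (see, e.g., [16]). For monotone $G$ there is an extensive theory of iterative regularization, from [2] to [3], with a continuous-time counterpart in [6]. For pseudomonotone $G$, we know of no result that determines which parameters make (2) converge.

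This paper addresses that question. Let $F$ be continuous and strongly monotone with linear growth. Let $G$ be pseudomonotone and $\nu$-Hölder, and let it satisfy a closedness condition weaker than (3). We prove that (2) converges strongly if

$$\sum_k\alpha_k=\infty,\qquad\frac{\theta_k\lambda_k^{2/(1-\nu)}}{\alpha_k}\to0,\qquad\frac{\alpha_k}{\theta_k\lambda_k^2}\to0.$$

For $\gamma$-Lipschitz $G$, the middle condition is replaced by $\sup\lambda_k<1/\gamma$. For regular parameters, as defined in Section 4, the displayed conditions are also necessary for convergence on the whole class. On the monotone subclass, the exact conditions have $\lambda_k$ in place of $\lambda_k^2$ in the last fraction. For example, the choice $\theta_k=1$, $\lambda_k=\lambda_0(k+1)^{-1/2}$, $\alpha_k=(k+1)^{-1}$ works for every monotone Lipschitz $G$, but fails for a pseudomonotone Lipschitz $G$ in the plane.

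For the finite-dimensional problems of [1] and $\sup\lambda_k<1/\gamma$, we also remove the regularity restriction. We give a necessary and sufficient condition on arbitrary parameters for convergence under summable errors.

Several ingredients have predecessors. Hsieh et al. [10] used the product of the two extragradient stepsizes, here $\theta_k\lambda_k^2$, to measure progress in single-level stochastic problems. Dang and Lan [8] estimated the error caused by Hölder continuity in a single-level extragradient step. Our bounded variation condition in the monotone case follows Cominetti et al. [6], who also used a planar rotation as a counterexample. Our necessity proofs use classical averaging and the mean-square argument behind Wiener's theorem [11].

Section 2 collects the tools. Section 3 proves convergence, and Section 4 proves the two characterizations. Section 5 gives explicit parameter choices. Section 6 shows that neither the closedness condition nor the dimension restriction in the second characterization can be deleted.

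## 2 Preliminaries

The symbols $\to$ and $\rightharpoonup$ denote strong and weak convergence, and $P_C$ is the metric projection. The letter $M$ denotes a positive constant, independent of $k$, that may change between occurrences.

**Definition 1** A mapping $\phi:H\to H$ is called

- (i) $\beta$-strongly monotone, with $\beta>0$, if $\langle\phi(x)-\phi(y),x-y\rangle\ge\beta\|x-y\|^2$ for all $x,y$, and monotone if this holds with $\beta=0$;
- (ii) pseudomonotone if $\langle\phi(x),y-x\rangle\ge0$ implies $\langle\phi(y),y-x\rangle\ge0$;
- (iii) $\nu$-Hölder, with $0<\nu<1$, if for some $\gamma$ we have $\|\phi(x)-\phi(y)\|\le\gamma\|x-y\|^\nu$ whenever $\|x-y\|\le1$.

Lipschitz mappings are $\nu$-Hölder for every $\nu$. A monotone mapping multiplied by a positive function is pseudomonotone.

**Lemma 1** ([7, 12])

- (i) *If $G$ is continuous and pseudomonotone, then $S=\{y\in C:\langle G(v),v-y\rangle\ge0\ \forall v\in C\}$. In particular, $S$ is closed and convex.*
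- (ii) *A variational inequality with a continuous strongly monotone mapping on a nonempty closed convex set has exactly one solution.*

The next estimate is the computation of [1, 5], carried out without a Lipschitz constant.

**Lemma 2** *The points in (2) satisfy $\|z^k-y^k\|\le\lambda_k\|G(x^k)-G(y^k)\|$ and, for all $v\in C$,*

$$\|z^k-v\|^2\le\|x^k-v\|^2-\|x^k-y^k\|^2+\lambda_k^2\|G(x^k)-G(y^k)\|^2-2\lambda_k\langle G(y^k),y^k-v\rangle.$$

*Proof* We omit the index. Since $y=P_T(x-\lambda G(x))$, the first claim follows from nonexpansiveness of $P_T$. Since $v\in C\subset T$,

$$\begin{aligned}\|z-v\|^2&\le\|x-\lambda G(y)-v\|^2-\|x-\lambda G(y)-z\|^2\\&=\|x-v\|^2-\|x-y\|^2-\|y-z\|^2+2\langle x-\lambda G(y)-y,z-y\rangle-2\lambda\langle G(y),y-v\rangle.\end{aligned}$$

Because $z\in T$, the fourth term is at most $2\lambda\langle G(x)-G(y),z-y\rangle\le\lambda^2\|G(x)-G(y)\|^2+\|z-y\|^2$. □

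**Lemma 3** ([17]) *Let $a_k,c_k\ge0$ and $t_k\in[0,1]$ satisfy $\sum t_k=\infty$, $\sum c_k<\infty$ and*

$$a_{k+1}\le(1-t_k)a_k+t_kb_k+c_k$$

*for all large $k$. If $B\ge0$ and $\limsup b_k\le B$, then $\limsup a_k\le B$.*

The case $B=0$ is in [17]. The general case follows by applying it to $\max\{a_k-B,0\}$.

## 3 The Algorithm and Its Strong Convergence

We work under the following assumptions.

- (B₁) $F$ is continuous and $\beta$-strongly monotone, and $\sup_x\|F(x)\|/(1+\|x\|)<\infty$.
- (B₂) $G$ is pseudomonotone on $H$ and uniformly continuous on bounded sets.
- (B₃) If $u^j\in C$, $u^j\rightharpoonup\bar u$ and $G(u^j)\to0$, then $\bar u\in S$.

By Lemma 1, problem (1) has a unique solution $x^*$. Condition (B₂) makes $G$ bounded on bounded sets. Condition (B₃) follows from (3), and also from sequential weak lower semicontinuity of $\|G(\cdot)\|$. It is automatic if $\dim H<\infty$ and, by Lemma 1(i), if $G$ is monotone.

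---

**Algorithm 1**

*Initialization.* Take $x^0\in H$.

At iteration $k\ge0$, use parameters $0<\alpha_k\le\theta_k\le1$ and $\lambda_k>0$, where $\Lambda:=\sup_k\lambda_k<\infty$. Compute $y^k$ and $z^k$ as in (2), and set

$$w^k=(1-\theta_k)x^k+\theta_kz^k,\qquad\hat x^k=w^k-\alpha_kF(z^k),\qquad x^{k+1}=\hat x^k+e^k.$$

The errors satisfy $\sum\|e^k\|<\infty$.

---

For $e^k=0$ this is (2). Given $\kappa\in(0,1)$, put

$$h_k=\theta_k\lambda_k,\qquad d_k=\theta_k\lambda_k^2,\qquad s_k=\|x^k-y^k\|,$$

$$\delta_k=\max\{0,\ \lambda_k^2\|G(x^k)-G(y^k)\|^2-\kappa s_k^2\}.$$

We shall require that, for some $\kappa$,

$$\theta_k\delta_k/\alpha_k\to0.\tag{4}$$

*Remark 1* If $G$ is $\gamma$-Lipschitz and $\limsup\lambda_k<1/\gamma$, then $\delta_k=0$ for a suitable $\kappa$ and all large $k$. If $G$ is $\nu$-Hölder, then (4) follows from

$$\theta_k\lambda_k^{2/(1-\nu)}/\alpha_k\to0.\tag{5}$$

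Indeed, (5) and $\alpha_k\le\theta_k$ give $\lambda_k\to0$. If $s_k>1$, subdividing the segment gives $\|G(x^k)-G(y^k)\|\le2\gamma s_k$, so $\delta_k=0$ for large $k$. If $s_k\le1$ and $\delta_k>0$, then $\kappa s_k^{2-2\nu}<\gamma^2\lambda_k^2$. Hence $\delta_k\le\gamma^2\lambda_k^2s_k^{2\nu}\le M\lambda_k^{2/(1-\nu)}$.

**Lemma 4** *Assume (B₂) and (B₃). If $s_k/\lambda_k\to0$ and $y^k\rightharpoonup\bar y$ along a sequence of indices, then $\bar y\in S$.*

*Proof* All limits are taken along that sequence. We have $\bar y\in C$, $s_k\to0$ and $G(x^k)-G(y^k)\to0$. For $v\in C$, the projection inequality reads $\langle G(x^k),v-y^k\rangle\ge\langle x^k-y^k,v-y^k\rangle/\lambda_k$. Therefore

$$\limsup\langle G(y^k),y^k-v\rangle\le0\quad\forall v\in C.\tag{6}$$

Suppose $\bar y\notin S$. Lemma 1 gives $v\in C$ with $\langle G(v),\bar y-v\rangle>0$. Since $G$ is continuous and the $y^k$ are bounded, there is $r>0$ such that $\langle G(v'),y^k-v'\rangle>0$ for all large $k$ and all $v'$ with $\|v'-v\|\le r$. By pseudomonotonicity, $\langle G(y^k),y^k-v'\rangle\ge0$ for these $v'$. This means that

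$$r\|G(y^k)\|\le\langle G(y^k),y^k-v\rangle.$$

By (6), $G(y^k)\to0$. Then (B₃) gives $\bar y\in S$, a contradiction. □

In the following theorem the parameters may depend on the iterates.

**Theorem 1** *Assume (B₁)–(B₃), (4) and $\sum\alpha_k=\infty$. Suppose that one of the following holds:*

- (a) *$\alpha_k/d_k\to0$;*
- (b) *$G$ is monotone, and $\varepsilon_k:=\alpha_k/h_k$ satisfies $\varepsilon_k\to0$ and $\sum|\varepsilon_{k+1}-\varepsilon_k|<\infty$.*

*Then the sequence $\{x^k\}$ of Algorithm 1 converges strongly to $x^*$.*

*Proof* In both cases $\alpha_k/\theta_k\to0$, because $\{\lambda_k\}$ is bounded. Put $c=(1-\kappa)/2$. We proceed in four steps.

**Step 1** For each fixed $v\in C$ and all large $k$, with $D_k=\|x^k-v\|$,

$$\begin{aligned}\|\hat x^k-v\|^2\le{}&(1-\beta\alpha_k)D_k^2-c\theta_ks_k^2-2h_k\langle G(y^k),y^k-v\rangle\\&-2\alpha_k\langle F(v),y^k-v\rangle+o(\alpha_k)(1+D_k^2).\end{aligned}\tag{7}$$

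Let $q_k=(s_k^2+\delta_k)^{1/2}$. Lemma 2 gives $\|z^k-y^k\|\le q_k$, and so $\|z^k-x^k\|\le2q_k$. Together with convexity of the squared norm, it also gives

$$\|w^k-v\|^2\le D_k^2-2c\theta_ks_k^2+\theta_k\delta_k-2h_k\langle G(y^k),y^k-v\rangle.$$

By (B₁), $\|F(z^k)\|\le M(1+D_k+q_k)$. Since $\|w^k-z^k\|\le2q_k$ and $\|z^k-v\|^2\ge D_k^2/2-4q_k^2$,

$$\begin{aligned}\langle F(z^k),w^k-v\rangle&\ge\beta\|z^k-v\|^2+\langle F(v),z^k-v\rangle-2q_k\|F(z^k)\|\\&\ge\tfrac\beta2D_k^2+\langle F(v),y^k-v\rangle-Mq_k(1+D_k+q_k).\end{aligned}$$

Insert these bounds into

$$\|\hat x^k-v\|^2=\|w^k-v\|^2-2\alpha_k\langle F(z^k),w^k-v\rangle+\alpha_k^2\|F(z^k)\|^2.$$

By Young's inequality and $\alpha_k/\theta_k\to0$, the remainder satisfies, for large $k$,

$$M\alpha_kq_k(1+D_k+q_k)+M\alpha_k^2(1+D_k+q_k)^2\le c\theta_kq_k^2+M'\frac{\alpha_k^2}{\theta_k}(1+D_k^2).$$

Both $\theta_k\delta_k$ and $\alpha_k^2/\theta_k$ are $o(\alpha_k)$, so (7) follows.

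**Step 2** The iterates are bounded.

Take $v=x^*$. By Lemma 1, $\langle G(y^k),y^k-x^*\rangle\ge0$. Also

$$-2\langle F(x^*),y^k-x^*\rangle\le\tfrac\beta4D_k^2+s_k^2+M.$$

Since $\alpha_k\le c\theta_k$ for large $k$, (7) yields $\|\hat x^k-x^*\|^2\le(1-\beta\alpha_k/2)D_k^2+M\alpha_k$. Hence

$$D_{k+1}\le\max\{D_k,(2M/\beta)^{1/2}\}+\|e^k\|.$$

Thus $\{x^k\}$ is bounded, and so are $\{y^k\}$ and $\{z^k\}$. In particular, (7) remains true with $x^{k+1}$ in place of $\hat x^k$ and with last term $o(\alpha_k)+M\|e^k\|$. We use it in this form below.

**Step 3** Convergence under (a).

By (7),

$$\|x^{k+1}-x^*\|^2\le(1-\beta\alpha_k)\|x^k-x^*\|^2+\alpha_k(b_k+o(1))+M\|e^k\|,$$

where

$$b_k=2\langle F(x^*),x^*-y^k\rangle-c\,\frac{d_k}{\alpha_k}\Big(\frac{s_k}{\lambda_k}\Big)^2.$$

Suppose that $b_k\ge b>0$ along a subsequence. The first term of $b_k$ is bounded and $d_k/\alpha_k\to\infty$, so $s_k/\lambda_k\to0$ along it. We may also assume $y^k\rightharpoonup\bar y$. By Lemma 4, $\bar y\in S$. Then $b\le2\langle F(x^*),x^*-\bar y\rangle\le0$, a contradiction. Hence $\limsup b_k\le0$, and Lemma 3 gives $x^k\to x^*$.

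**Step 4** Convergence under (b).

For $\varepsilon>0$, let $v_\varepsilon$ solve the variational inequality for $G+\varepsilon F$ on $C$. We recall Browder's argument [4] that $v_\varepsilon\to x^*$ as $\varepsilon\to0$. Testing with $x^*$ gives $\langle F(v_\varepsilon),v_\varepsilon-x^*\rangle\le0$, so

$$\beta\|v_\varepsilon-x^*\|^2\le\langle F(x^*),x^*-v_\varepsilon\rangle.$$

Thus $\{v_\varepsilon\}$ is bounded. By monotonicity,

$$\langle G(y),y-v_\varepsilon\rangle\ge-\varepsilon\langle F(v_\varepsilon),y-v_\varepsilon\rangle\quad\forall y\in C.\tag{8}$$

Hence its weak cluster points as $\varepsilon\to0$ lie in $S$, and the preceding inequality gives $v_\varepsilon\to x^*$.

Now fix $\varepsilon$ and put

$$p_k=\varepsilon_k/\varepsilon,\qquad\Phi_k=(1-p_k)\|x^k-x^*\|^2+p_k\|x^k-v_\varepsilon\|^2,$$

$$B_\varepsilon=\sup_k|\langle F(v_\varepsilon),y^k-v_\varepsilon\rangle-\langle F(x^*),y^k-x^*\rangle|.$$

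For large $k$ we have $p_k\le1$. Add (7) for $x^*$ and for $v_\varepsilon$ with weights $1-p_k$ and $p_k$. Using (8) and $p_kh_k\varepsilon=\alpha_k$, we get

$$\Phi_{k+1}\le(1-\beta\alpha_k)\Phi_k+2\alpha_kB_\varepsilon+o(\alpha_k)+M(\|e^k\|+|p_{k+1}-p_k|).$$

Lemma 3 and $p_k\to0$ give $\limsup\|x^k-x^*\|^2\le2B_\varepsilon/\beta$. Since $B_\varepsilon\to0$ as $\varepsilon\to0$, the theorem follows. □

*Remark 2* Under the hypotheses of [1, Theorem 1], we have $\delta_k=0$ for a suitable $\kappa$, $\liminf d_k>0$ and $\alpha_k\to0$. That theorem is therefore contained in part (a).

## 4 Necessity of the Conditions

In this section the parameters are prescribed sequences. For $0<\nu<1$, let $\mathcal P_\nu$ be the class of problems that satisfy (B₁)–(B₃) and have a $\nu$-Hölder mapping $G$. Let $\mathcal P_1$ be the corresponding class with $\gamma$-Lipschitz $G$, where $\gamma$ is fixed. For this class we always assume $\Lambda<1/\gamma$, and we regard (5) as void. Let $\mathcal M_\nu\subset\mathcal P_\nu$ consist of the problems with monotone $G$.

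The method *converges on a class* if (2) gives $x^k\to x^*$ for every problem in the class and every $x^0$. The parameters are *regular* if each of the sequences

$$\lambda_k,\qquad\alpha_k/h_k,\qquad\alpha_k/d_k,\qquad\theta_k\lambda_k^{2/(1-\nu)}/\alpha_k\quad(\text{the last only if }\nu<1)$$

is eventually monotone. This holds, for instance, if each parameter has the form $ck^{-a}(\ln k)^{-b}$ for large $k$.

**Theorem 2** *Let $0<\nu\le1$ and let the parameters be regular.*

- (i) *The method converges on $\mathcal M_\nu$ if and only if $\sum\alpha_k=\infty$, (5) holds, and $\alpha_k/(\theta_k\lambda_k)\to0$.*
- (ii) *The method converges on $\mathcal P_\nu$ if and only if $\sum\alpha_k=\infty$, (5) holds, and $\alpha_k/(\theta_k\lambda_k^2)\to0$.*

*If a condition fails, there is a counterexample with $C=H$, $\dim H\le3$ and affine $F$.*

**Theorem 3** *Let $0<\alpha_k\le\theta_k\le1$ and $0<\lambda_k\le\Lambda<1/\gamma$ be arbitrary sequences. The following are equivalent.*

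- (i) *Algorithm 1 gives $x^k\to x^*$, for all $x^0$ and all summable errors, whenever $\dim H<\infty$, $G$ is pseudomonotone and $\gamma$-Lipschitz, and $F$ is $\beta$-strongly monotone and $L$-Lipschitz with $L^2<2\beta$.*
- (ii) *$\sum\alpha_k=\infty$ and*

$$\lim_{m\to\infty}\ \sup_{n\ge m}\ \frac{\sum_{k=m}^n\alpha_k}{1+\sum_{k=m}^n\theta_k\lambda_k^2}=0.\tag{9}$$

The proofs rest on three examples. In each of them $C=H$, so that $y^k=x^k-\lambda_kG(x^k)$ and $z^k=x^k-\lambda_kG(y^k)$. When $\nu<1$, take $\gamma=1$ in Examples 1 and 3. Intervals of indices are sets of consecutive integers.

*Example 1* Let $H=\mathbb R$. If $G=0$ and $F(x)=x/2$, then $x^{k+1}=(1-\alpha_k/2)x^k$. Convergence from $x^0=1$ therefore requires $\sum\alpha_k=\infty$.

If $G(x)=\gamma x$ and $F(x)=x-1$, then $x^*=0$. Should $x^k\to0$, we would have $y^k,z^k\to0$, and hence

$$x^{k+1}-x^k=(1+o(1))\alpha_k+o(h_k).\tag{10}$$

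The second example shows that small oscillations across $S$ can cause a drift along $S$.

*Example 2* Let $0<\nu<1$ and $H=\mathbb C\times\mathbb R\cong\mathbb R^3$. Choose $a\in(0,\pi/4)$ so small that

$$c_0=\tfrac12\big((1+\nu)\cos a-(1-\nu)\big)\in(0,1).$$

With $P=P_{[-1,1]}$, define

$$G(\zeta,\tau)=\Big(e^{ia}|\zeta|^{\nu-1}\zeta,\ \ c_0P(\tau)\min\{|\zeta|,1\}^{1+\nu}+\tau-P(\tau)\Big),$$

where the first component is $0$ at $\zeta=0$. Then $G$ is $\nu$-Hölder and $S=\{0\}\times[-1,1]$. Take $F(x)=(x-x^*)/2$ with $x^*=(0,1/2)$.

**Lemma 5** *The mapping $G$ of Example 2 is monotone. Suppose that $\sum\alpha_k=\infty$, that $\{\lambda_k\}$ is eventually monotone, and that the ratio in (5) has a positive lower limit. Then (2) does not converge to $x^*$ from any $(\zeta^0,\tau^0)$ with $\zeta^0\ne0$.*

*Proof* At $\zeta\ne0$, the derivative of $|\zeta|^{\nu-1}\zeta$ in the direction $u$ is

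$$\tfrac12|\zeta|^{\nu-1}\big((1+\nu)u-(1-\nu)(\zeta/|\zeta|)^2\bar u\big).$$

Thus, for $0<|\zeta|<1$ and $|\tau|\ne1$, the quadratic form of $DG$ at a direction $(u,l)$ is at least

$$c_0\big(|\zeta|^{\nu-1}|u|^2-2|\zeta|^\nu|u||l|+|\zeta|^{1+\nu}l^2\big)\ge0.$$

For $|\zeta|>1$ there is no mixed term, and the form is again nonnegative. Integrate along segments that miss the line $\zeta=0$ and meet the surfaces $|\zeta|=1$ and $|\tau|=1$ in finitely many points. Such segments are dense, so $G$ is monotone.

Put $\rho_k=\lambda_k^{1/(1-\nu)}$ and, for $s\ge0$,

$$q(s)=1-se^{ia},\qquad m(s)=se^{ia}|q(s)|^{\nu-1}q(s).$$

Note that $|q(s)|\ge\sin a$. If $\zeta^k\ne0$ and $s=(\rho_k/|\zeta^k|)^{1-\nu}$, then the first component of $y^k$ is $q(s)\zeta^k$, and

$$\zeta^{k+1}=\big[1-\alpha_k/2-(\theta_k-\alpha_k/2)m(s)\big]\zeta^k.\tag{11}$$

We have $\operatorname{Re}m(s)=s|q(s)|^{\nu-1}(\cos a-s\cos2a)\to-\infty$ as $s\to\infty$. Choose $s_*$ such that $\operatorname{Re}m(s)\le-1$ for $s\ge s_*$. For these $s$, the bracket in (11) has real part at least $1+\theta_k-\alpha_k\ge1$.

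Next, $m(s)$ is real only at $s=0$ and at $s=1/(2\cos a)<1$. At the latter point $|m(s)|=s^{1+\nu}<1$. Hence $1-tm(s)$ has no zero on the compact set $0\le t\le1$, $0\le s\le s_*$. The bracket equals $(1-\alpha_k/2)(1-tm(s))$ for some $t\in[0,1]$. Its modulus is therefore bounded away from zero for $s\le s_*$.

The two cases give $|\zeta^{k+1}|\ge\min\{|\zeta^k|,c_1\rho_k\}$ with $c_1>0$. Since $\{\rho_k\}$ is positive, bounded and eventually monotone, there is $c_2>0$ with $|\zeta^k|\ge c_2\rho_k$ for all $k$.

Suppose $x^k\to x^*$. Then $y^k\to x^*$, and the last component of the iteration gives, for some $c_3>0$ and all large $k$,

$$\tau^{k+1}-\tau^k\le o(\alpha_k)-c_3\theta_k\lambda_k\rho_k^{1+\nu}=o(\alpha_k)-c_3\theta_k\lambda_k^{2/(1-\nu)}.$$

The hypotheses now force $\tau^k\to-\infty$, a contradiction. □

The third example is a rotation with nonuniform speed. The iterates linger on the side where the Halpern step pushes them away from the solution.

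*Example 3* Let $H=\mathbb C\cong\mathbb R^2$. For $\omega>0$ and $x=re^{i\psi}$, put

$$G(x)=-\frac{2\omega\,ix}{2+\cos\psi},\qquad G(0)=0,\qquad F(x)=\frac x2-1.$$

The mapping $G$ is a positive multiple of the monotone mapping $-ix$. So it is pseudomonotone, and $x^*=0$. It is positively homogeneous and smooth away from $0$, hence Lipschitz. We restrict $\omega$ to an interval $(0,\omega_0]$ on which its Lipschitz constant is at most $\min\{1,\gamma,1/(4\Lambda)\}$.

Write $x^k=r_ke^{i\psi_k}$. Then $|y^k|\le\frac54r_k$ and $\lambda_k|G(y^k)|\le\frac5{16}r_k$. A step without error reads

$$x^{k+1}=(1-\alpha_k/2)x^k+\alpha_k-(\theta_k-\alpha_k/2)\lambda_kG(y^k).$$

Consequently,

$$|x^{k+1}-x^k+h_kG(x^k)-\alpha_k|\le(\alpha_k+d_k)r_k,\qquad r_{k+1}\ge\tfrac3{16}r_k-1.\tag{12}$$

Let $t_k=\sum_{l<k}h_l$. For intervals $I_j=[m_j,n_j)$ of indices, define

$$Z_j(s)=\max\Big\{\Big|\sum_{k\in J}\alpha_ke^{ist_k}\Big|:J\text{ is a subinterval of }I_j\Big\}.$$

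**Lemma 6** *In Example 3, suppose that $\alpha_k\to0$, $m_j\to\infty$ and*

$$\sum_{I_j}\alpha_k\to\sigma>0,\qquad\sum_{I_j}(\alpha_k+d_k)\le\frac14,\qquad Z_j(n\omega)\to0\quad(n=1,2,\dots).\tag{13}$$

*Then for each $\rho>0$ there is $j_0$ with the following property. If $j\ge j_0$, $r_{m_j}\ge\rho$ and $e^k=0$ on $I_j$, then $r_{n_j}\ge\sigma/7$.*

*Proof* Here $o(1)$ refers to $j\to\infty$ and is uniform over runs and subintervals. Let $J=[l,p)\subset I_j$ be an interval on which $r_k\ge\rho/2$. Define

$$E(re^{i\psi})=\exp\big(i(\psi+\tfrac12\sin\psi)\big).$$

Its first and second derivatives are $O(r^{-1})$ and $O(r^{-2})$, and $DE(x)[-G(x)]=i\omega E(x)$.

For large $j$ and $k\in J$, the step length $|x^{k+1}-x^k|$ is at most $r_k/2$, and also at most $M(h_k+\alpha_k)r_k$. Taylor's formula, (12) and $h_k^2\le d_k$ give

$$|E(x^{k+1})-e^{i\omega h_k}E(x^k)|\le M(\alpha_k+d_k),$$

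where $M$ depends on $\rho$ but not on the run. Thus the unimodular numbers $W_k=E(x^k)e^{-i\omega t_k}$ have total variation at most $M$ on $J$. Summation by parts yields, for each $n\ge1$,

$$\Big|\sum_J\alpha_kE(x^k)^n\Big|=\Big|\sum_J\alpha_ke^{in\omega t_k}W_k^n\Big|\le(1+nM)Z_j(n\omega)=o(1).$$

The function $\cos\psi-\frac14$ is a continuous periodic function of the phase $\psi+\frac12\sin\psi$. Its mean with respect to this phase is zero, because

$$\int_0^{2\pi}(\cos\psi-\tfrac14)(1+\tfrac12\cos\psi)\,d\psi=0.$$

Approximating it uniformly by trigonometric polynomials in the phase without constant term, we obtain $\sum_J\alpha_k(\cos\psi_k-\frac14)=o(1)$.

Since $G(x^k)\perp x^k$, taking the component along $x^k$ in (12) gives $r_{k+1}\ge r_k+\alpha_k\cos\psi_k-(\alpha_k+d_k)r_k$. Summing over $J$, we find

$$r_p\ge r_l+\frac14\sum_J\alpha_k-\frac14\max_Jr_k-o(1).\tag{14}$$

We claim that, for large $j$, every $p\in[m_j,n_j]$ satisfies $r_p\ge\frac12\max_{m_j\le k\le p}r_k$. Otherwise take the first $p$ that fails, and let $l<p$ attain the maximum. Then $r_l\ge\rho$ and $r_k\ge\rho/2$ on $[l,p)$. By (14), $r_p\ge\frac34r_l-o(1)\ge\frac12r_l$, a contradiction.

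Hence (14) applies to $J=I_j$ and gives $r_{n_j}\ge\sigma/4-r_{n_j}/2-o(1)$. So $r_{n_j}\ge\sigma/6-o(1)$. □

*Proof of Theorem 2* Sufficiency follows from Theorem 1 and Remark 1. For necessity, note that a positive, eventually monotone sequence either tends to zero or has a positive lower limit.

**Step 1** Suppose the method converges on $\mathcal M_\nu$. By Example 1, $\sum\alpha_k=\infty$. If $\varepsilon_k=\alpha_k/h_k$ did not tend to zero, (10) would give $x^{k+1}-x^k\ge\alpha_k/2$ for large $k$, which is impossible. Finally, (5) holds by Lemma 5. This proves (i).

**Step 2** Suppose the method converges on $\mathcal P_\nu$, but $d_k\le K\alpha_k$ for some $K$ and all large $k$. By Step 1, $\sum\alpha_k=\infty$ and $\varepsilon_k$ eventually decreases to zero. Hence $\alpha_k\to0$ and $h_k\le\lambda_k\le K\varepsilon_k\to0$.

Fix $\sigma>0$ with $(1+K)\sigma<1/4$. Partition a sufficiently late tail of the indices into consecutive intervals $I_j$, each ending as soon as $\sum_{I_j}\alpha_k\ge\sigma$. The first two conditions in (13) hold. For $s>0$,

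$$\Big|h_ke^{ist_k}-\frac{e^{ist_{k+1}}-e^{ist_k}}{is}\Big|\le\frac{sh_k^2}2.$$

Multiplying by $\varepsilon_k$ and summing by parts, we get

$$Z_j(s)\le\frac{2\varepsilon_{m_j}}s+\frac s2\sum_{I_j}\alpha_kh_k\to0.$$

Apply Lemma 6 with $\omega=\omega_0$ and $\rho=\sigma/7$. By (12), $r_{m_{j_0}}\ge\rho$ if $|x^0|$ is large enough. Induction gives $r_{m_j}\ge\sigma/7$ for all $j\ge j_0$. This contradicts convergence and proves (ii). □

*Proof of Theorem 3*

**Step 1** (ii) implies (i).

The mapping $f=I-F$ is Lipschitz with constant $1-\tau:=(1-2\beta+L^2)^{1/2}<1$. By Lemma 2, $\|z^k-x^*\|\le\|x^k-x^*\|$. Hence the vector

$$\hat x^k-x^*+\alpha_kF(x^*)=(1-\theta_k)(x^k-x^*)+(\theta_k-\alpha_k)(z^k-x^*)+\alpha_k(f(z^k)-f(x^*))$$

has norm at most $(1-\tau\alpha_k)\|x^k-x^*\|$, as in [1]. It follows that

$$\|x^{k+1}-x^*\|\le\max\{\|x^k-x^*\|,\|F(x^*)\|/\tau\}+\|e^k\|,$$

so the iterates are bounded. It also follows that

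$$\|x^{k+1}-x^*\|^2\le(1-\tau\alpha_k)\|x^k-x^*\|^2+2\alpha_k\langle F(x^*),x^*-\hat x^k\rangle+M\|e^k\|.$$

By (1) and Lemma 3, it suffices to prove that $D_k:=\operatorname{dist}(x^k,S)\to0$.

Lemma 2 with $v=P_S(x^k)$ gives

$$D_{k+1}\le\big(D_k^2-(1-\Lambda^2\gamma^2)\theta_ks_k^2\big)^{1/2}+M\alpha_k+\|e^k\|.\tag{15}$$

Fix $\epsilon>0$. By Lemma 4 and $\dim H<\infty$, the ratio $s_k/\lambda_k$ is bounded away from zero on the indices with $D_k\ge\epsilon$. So there is $c>0$ such that, on these indices,

$$D_{k+1}\le D_k-2cd_k+M\alpha_k+\|e^k\|.$$

If $D_k\ge\epsilon$ for $m\le k\le n$, then (9) gives

$$D_{n+1}\le D_m-c\sum_{k=m}^nd_k+o(1)\quad(m\to\infty),\tag{16}$$

uniformly in $n$. Condition (ii) implies $\sum d_k=\infty$, so $D_k<\epsilon$ infinitely often. It also implies $\alpha_k\to0$, so (15) gives $D_{k+1}\le D_k+o(1)$. Applying (16) after each upward crossing of $\epsilon$, we obtain $\limsup D_k\le\epsilon$. Hence $D_k\to0$.

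**Step 2** (i) implies (ii).

By Example 1, $\sum\alpha_k=\infty$. Summing (10) over intervals $I$ shows that, for every $T>0$,

$$\lim_{m\to\infty}\sup\Big\{\sum_I\alpha_k:I\subset[m,\infty)\text{ finite},\ \sum_Ih_k\le T\Big\}=0.\tag{17}$$

In particular, $\alpha_k\to0$.

Suppose (9) fails. Then for some $c>0$ there are arbitrarily late intervals with $A:=\sum\alpha_k\ge c(1+\sum d_k)$. Choose $\sigma\in(0,c/2]$ with $2\sigma+4\sigma/c\le1/4$. Cut such an interval into consecutive pieces, each ending as soon as its sum of $\alpha_k$ reaches $\sigma$. If the interval is late enough, there are at least $A/(4\sigma)$ complete pieces. One of them has $\sum d_k\le4\sigma/c$. This produces intervals $I_j$, with $m_j\to\infty$, that satisfy the first two conditions in (13).

We next choose $\omega$. For $R>0$ and any interval $J\subset I_j$,

$$\int_0^R\Big|\sum_J\alpha_ke^{ist_k}\Big|^2ds\le\sum_{k,l\in I_j}\alpha_k\alpha_l\min\Big\{R,\frac2{|t_k-t_l|}\Big\}.$$

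The right side tends to zero. Indeed, the pairs with $|t_k-t_l|\le T$ contribute $o(1)$ by (17), and the others contribute at most $2/T$.

For fixed $N$ and large $j$, divide $I_j$ into at most $N$ intervals, each with $\sum\alpha_k\le2\sigma/N$. Then $Z_j(s)$ is at most $4\sigma/N$ plus the moduli of the exponential sums over these intervals. Hence

$$\limsup_j\int_0^RZ_j(s)\,ds\le4\sigma R/N.$$

Since $N$ and $R$ are arbitrary, a subsequence of $\{Z_j\}$ tends to zero almost everywhere on $(0,\infty)$. Along it, (13) holds for almost every $\omega\in(0,\omega_0]$. Fix such an $\omega$.

Finally, we construct errors for Example 3 in stages $l=1,2,\dots$, starting from any $x^0$. By (i), the run with the finitely many errors already chosen converges to $0$. Choose an interval $I_j$, later than all those already used, such that $|x^{m_j}|\le2^{-l}$ and Lemma 6 applies with $\rho=2^{-l}$. An error $e^{m_j-1}$ of modulus at most $2^{1-l}$ moves $x^{m_j}$ to $2^{-l}$. Then $|x^{n_j}|\ge\sigma/7$.

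The resulting errors are summable, and the run does not converge to $0$. This contradicts (i). □

## 5 Applications

For powers, Theorem 2 takes the following form.

**Corollary 1** *Let $\alpha_k=(k+1)^{-a}$, $\lambda_k=\lambda_0(k+1)^{-b}$ and $\theta_k=(k+1)^{-c}$, where $b\ge0$ and $0\le c\le a$. For $0<\nu<1$, the method converges*

- *on $\mathcal P_\nu$ if and only if $a\le1$ and $2b<a-c<2b/(1-\nu)$;*
- *on $\mathcal M_\nu$ if and only if $a\le1$ and $b<a-c<2b/(1-\nu)$.*

*For $\nu=1$ and $\lambda_0<1/\gamma$, the same holds without the upper bound on $a-c$.*

Thus no choice of powers works on all the classes $\mathcal P_\nu$ at once. One logarithm is enough to achieve this. Adapting $\alpha_k$ covers every uniformly continuous $G$, with no linesearch and no further evaluations.

**Corollary 2** *Assume (B₁)–(B₃). Let $\theta_k=1$, $\lambda_k=(k+3)^{-1/2}$ and $\kappa=1/2$. Then Algorithm 1 converges strongly to $x^*$ in each of the following cases:*

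- (i) *$G$ is $\nu$-Hölder for some $\nu$, and $\alpha_k=\lambda_k^2/\ln(k+3)$;*
- (ii) *$G$ is uniformly continuous on $H$, and $\alpha_k=\min\{1,\ \lambda_k^2/\ln(k+3)+\lambda_k\sqrt{\delta_k}\}$.*

*For $F(x)=x-x^0$, the limit is $P_S(x^0)$.*

*Proof* In both cases $\sum\alpha_k=\infty$. In case (i), (5) holds and $\alpha_k/d_k\to0$.

In case (ii), uniform continuity gives $\|G(x)-G(y)\|\le M(1+\|x-y\|)$. For large $k$, the inequality $\delta_k>0$ therefore forces $s_k\le M'\lambda_k$. Since $\sqrt{\delta_k}/\lambda_k\le\|G(x^k)-G(y^k)\|$, we obtain $\sqrt{\delta_k}/\lambda_k\to0$. Hence $\alpha_k/d_k\to0$, and $\delta_k/\alpha_k\le\sqrt{\delta_k}/\lambda_k$ for large $k$.

Theorem 1(a) applies in both cases. □

## 6 Infinite-Dimensional Illustrations

Let $m$ be a nonatomic probability measure on $[0,1]$. Regard $C=H=L^2(m;\mathbb C)$ as a real Hilbert space, with closed unit ball $B$. Put

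$$(Ax)(\xi)=i\xi x(\xi),\qquad U_t=e^{-tA},\qquad u\equiv1,\qquad F(x)=x-u,\qquad\theta_k=1.$$

The operator $A$ is skew and injective, with $\|A\|\le1$, and each $U_t$ is an isometry.

In both examples, $G$ is a positive multiple of $A$. So $G$ is pseudomonotone and $x^*=0$. Also $\lambda_k\gamma<1$, so Lemma 2 gives $\|z^k\|\le\|x^k\|$. Hence the iteration $x^{k+1}=(1-\alpha_k)z^k+\alpha_ku$ preserves $B$.

*Example 4* Condition (B₃) cannot be deleted from Theorem 1, nor (3) from [1, Theorem 1].

Let $m$ be Lebesgue measure, and let $N_p(x)$ be the $L^2(p,\infty)$-norm of the function $s\mapsto(2\pi)^{-1/2}\int_0^1x(\xi)e^{is\xi}d\xi$. This seminorm decreases from $\|x\|$ to $0$ as $p$ runs through $\mathbb R$, and $N_{p+t}(U_tx)=N_p(x)$. Moreover, $U_tx\rightharpoonup0$ as $t\to\infty$. Define

$$\varphi(x)=\int_0^\infty e^{-p}\max\{0,\,0.1-N_p(x)\}\,dp,\qquad G(x)=\varphi(x)AP_B(x).$$

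Then $0<\varphi\le0.1$ and $\varphi$ is $1$-Lipschitz, so $G$ is $1.1$-Lipschitz. If $p\ge0$ and $N_p(x)\ge0.1$, then $\varphi(x)\le e^{-p}$.

Take $\lambda_k=1/2$. From $x\in B$, the extragradient step gives $y=x-\frac12\varphi(x)Ax$ and $z=x-sAy$, where $s=\varphi(y)/(2\max\{1,\|y\|\})$. Since $|\varphi(y)-\varphi(x)|\le\varphi(x)/2$,

$$\varphi(x)/8\le s\le\varphi(x),\qquad\|z-x\|\le\varphi(x),\qquad\|z-U_sx\|\le s\varphi(x).\tag{18}$$

For $j\ge1$, choose $p_j$ with $je^{-p_j}\le0.005$ and $N_{p_j}(u)\le0.02$. Put

$$K_j=\{x\in B:N_{p_j}(x)\ge0.4,\ |\langle x,u\rangle|\le0.05\}.$$

For large $T$, the point $x^0=U_Tu$ lies in $K_1$. We show how to move any $x\in K_j$ into $K_{j+1}$.

First take $j$ steps with weight $\alpha=1-2^{-1/j}$. On the segment from $x$ to $(x+u)/2$ we have $N_{p_j}\ge0.19$. By (18) and induction, the $l$-th iterate is within $le^{-p_j}\le0.005$ of $2^{-l/j}x+(1-2^{-l/j})u$. The endpoint $v$ therefore satisfies $N_{p_j}(v)\ge0.18$ and $\langle v,u\rangle\ge0.47$.

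Next iterate from $v^0=v$ with weight $0$. Let $t_l$ be the sum of the numbers $s$ in the first $l$ steps. We claim that

$$\|v^l-U_{t_l}v\|\le\sum_{n<l}(t_{n+1}-t_n)e^{-p_j-t_n}\le2e^{-p_j}\le0.01.$$

The second inequality holds because $t_{n+1}-t_n\le0.1$. The first follows by induction: its validity at $l$ gives $N_{p_j+t_l}(v^l)\ge0.17$, so $\varphi(v^l)\le e^{-p_j-t_l}$, and (18) applies.

If $\{t_l\}$ were bounded, (18) would give $\sum\varphi(v^l)<\infty$. Then $v^l$ would converge to a zero of $\varphi$, which is impossible. So $t_l\to\infty$, and for large $l$ we have $N_{p_{j+1}}(v^l)>0.45$ and $|\langle v^l,u\rangle|<0.02$. By continuity, we still reach $K_{j+1}$ after replacing these finitely many zero weights by sufficiently small numbers in $(0,1/j)$.

Concatenating the stages gives $\alpha_k\in(0,1)$ with $\alpha_k\to0$ and $\sum\alpha_k=\infty$. Yet $\langle x^k,u\rangle\ge0.47$ infinitely often. All hypotheses of [1, Theorem 1] except (3) hold, and $\{x^k\}$ does not converge to $x^*$, even weakly.

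*Example 5* Condition (ii) of Theorem 3 does not ensure convergence in infinite dimensions, even when (B₃) holds.

Let $m$ be the law of $\sum_{n\ge2}b_n/n!$, where the $b_n$ are independent fair bits. On its support, $n!\,\xi$ is within $1/n$ of an integer. Hence $U_{2\pi n!}\to I$. With an orthonormal basis $\{f_n\}_{n\ge1}$, put

$$\varphi(x)=\Big(\sum_n2^{-n}\langle x,f_n\rangle^2\Big)^{1/2},\qquad G(x)=\varphi(P_Bx)\,AP_Bx.$$

Then $G$ is $2$-Lipschitz. If $u^j\rightharpoonup\bar u$ and $G(u^j)\to0$, then $\varphi(u^j)\|Au^j\|\to0$. Weak lower semicontinuity gives $\bar u=0$, so (B₃) holds.

Wiener's theorem [11] states that the Fourier transform of a finite nonatomic complex measure has mean square zero. Applied to each $\langle U_tx,f_n\rangle$, it gives $\liminf_{t\to\infty}\varphi(U_tx)=0$.

Let $x\in B\setminus\{0\}$. The solution of $\dot x=-G(x)$ starting at $x$ reaches every $U_tx$, $t\ge0$, in finite time. Steps with weight $0$ and small stepsize approximate this Lipschitz flow on bounded time intervals.

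Choose $T'<T$ such that $\varphi(U_{T'}x)$ and $\|U_Tx-x\|$ are as small as we please. Use small steps to approach $U_{T'}x$. Then take one step with stepsize $1/4$, which moves the point by at most its value of $\varphi$. From the resulting point $x'$, use small steps to approach $U_{T-T'}x'$. We end arbitrarily close to $x$.

To form block $j$, replace these zero weights by small positive ones of sum at most $1/j$. Append one step with weight $1/(j+1)$ and a small stepsize. By continuity, we can arrange that the block sends its initial point $x$ to within $1/(2j+2)$ of $(jx+u)/(j+1)$. Starting from $x^0=u$, every block therefore ends within $1/2$ of $u$. Thus $x^k\not\to0$.

Block $j$ has $1/(j+1)\le\sum\alpha_k\le2/j$ and $\sum d_k\ge1/16$. Hence $\sum\alpha_k=\infty$, and the fraction in (9) is at most $32/j$ when $m$ lies in block $j$. So condition (ii) holds.

We have not determined the exact condition for irregular parameters in infinite dimensions.

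## References

1. Anh, T.V.: A strongly convergent subgradient extragradient-Halpern method for solving a class of bilevel pseudomonotone variational inequalities. Vietnam J. Math. **45**, 317–332 (2017)
2. Bakushinskii, A.B., Polyak, B.T.: On the solution of variational inequalities. Dokl. Akad. Nauk SSSR **219**, 1038–1041 (1974)
3. Boţ, R.I., Chenchene, E., Hulett, D.A.: Regularized extragradient method for structured bilevel optimization in continuous and discrete time. arXiv:2608.29181 (2026)
4. Browder, F.E.: Existence and approximation of solutions of nonlinear variational inequalities. Proc. Natl. Acad. Sci. USA **56**, 1080–1086 (1966)
5. Censor, Y., Gibali, A., Reich, S.: The subgradient extragradient method for solving variational inequalities in Hilbert space. J. Optim. Theory Appl. **148**, 318–335 (2011)
6. Cominetti, R., Peypouquet, J., Sorin, S.: Strong asymptotic convergence of evolution equations governed by maximal monotone operators with Tikhonov regularization. J. Differ. Equ. **245**, 3753–3763 (2008)
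7. Cottle, R.W., Yao, J.C.: Pseudo-monotone complementarity problems in Hilbert space. J. Optim. Theory Appl. **75**, 281–295 (1992)
8. Dang, C.D., Lan, G.: On the convergence properties of non-Euclidean extragradient methods for variational inequalities with generalized monotone operators. Comput. Optim. Appl. **60**, 277–310 (2015)
9. Halpern, B.: Fixed points of nonexpanding maps. Bull. Am. Math. Soc. **73**, 957–961 (1967)
10. Hsieh, Y.-G., Iutzeler, F., Malick, J., Mertikopoulos, P.: Explore aggressively, update conservatively: stochastic extragradient methods with variable stepsize scaling. Adv. Neural Inf. Process. Syst. **33** (2020)
11. Katznelson, Y.: An Introduction to Harmonic Analysis, 3rd edn. Cambridge University Press, Cambridge (2004)
12. Kinderlehrer, D., Stampacchia, G.: An Introduction to Variational Inequalities and Their Applications. Academic Press, New York (1980)
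13. Tan, B., Cho, S.Y.: Two projection-based methods for bilevel pseudomonotone variational inequalities involving non-Lipschitz operators. Rev. R. Acad. Cienc. Exactas Fís. Nat. Ser. A Mat. **116**, 64 (2022)
14. Tan, B., Qin, X., Yao, J.C.: Two modified inertial projection algorithms for bilevel pseudomonotone variational inequalities with applications to optimal control problems. Numer. Algorithms **88**, 1757–1786 (2021)
15. Thong, D.V., Triet, N.A., Li, X.-H., Dong, Q.-L.: Strong convergence of extragradient methods for solving bilevel pseudo-monotone variational inequality problems. Numer. Algorithms **83**, 1123–1143 (2020)
16. Wang, M., Liu, H., Yang, J.: A reconsideration of quasimonotone variational inequality problems. arXiv:2506.09389 (2025)
17. Xu, H.-K.: Iterative algorithms for nonlinear operators. J. Lond. Math. Soc. **66**, 240–256 (2002)
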